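# Strategy Logic has finite models up to coalitional bisimulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every satisfiable sentence of Strategy Logic, and of its monadic second-order extension, has a model bisimilar to a finite concurrent game, with a computable bound on both states and actions. The bisimulation refines the one used by Enqvist and Goranko for their temporal logic of coalitional goal assignments (TLCGA). Strategies are pure and have perfect recall. The result holds when they observe past actions and also, with the corresponding bisimulation, when they observe only states. Consequently, all sentences invariant under the bisimulation have the finite model property, and one algorithm decides satisfiability for any sentence promised to be invariant.

We apply this to a logic of *nested* goal assignments. It contains TLCGA and One-Goal Strategy Logic, and expresses Nash, strong and subgame-perfect equilibria for preferences over finitely many LTL-defined alternatives. For each fixed set of agents its satisfiability problem is decidable in elementary time. In particular, one can decide whether a choice rule over such alternatives is fully implemented in subgame-perfect equilibrium by some infinite-horizon concurrent game, with no bound on states or actions given in advance, and construct a finite implementing game if so.

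## 1 Introduction

Logics of strategic ability, beginning with Coalition Logic [21] and ATL [2], can be used to verify a given game or to specify a game that is yet to be designed. The second use leads to the satisfiability problem. A typical specification says that certain outcomes arise in equilibrium and that no others do.

Strategy Logic (SL) [18] expresses such specifications directly. However, its satisfiability problem is undecidable [19], and over countable models it is as hard as true second-order arithmetic [23]. Decidability has been recovered for particular languages, each by its own argument. Examples are ATL\* [24] and the one-goal fragment SL[1G] [19].

Enqvist and Goranko [5] found a decidable language of a different kind. Their logic TLCGA asks for a *single* strategy profile under which every coalition secures its own goal, and this suffices to describe various stable outcomes. They show that TLCGA is invariant under a bisimulation introduced in [9]. They also show that its meaning depends on whether strategies observe past actions (*play-based* semantics) or only past states (*path-based* semantics).

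We show that bisimulation invariance alone accounts for the decidability. Every satisfiable SL sentence has a model that is bisimilar to a finite model of computable size. For an invariant sentence, that finite model is itself a model, whatever the quantifier structure of the sentence. This remains true when the bisimulation is refined so that it also preserves SL[1G].

**Main contributions.** The following results concern pure strategies with perfect recall, and hold for each of the two semantics.

- Every satisfiable sentence of monadic second-order logic with strategy quantifiers has a model that is *strategically bisimilar* to a finite model of computable size (Theorem 2).
- Sentences invariant under this bisimulation have the finite model property, and their satisfiability is decidable, given the promise of invariance (Theorem 3).
- The logic NGA of nested goal assignments consists of invariant formulae. For a fixed set of agents it is decidable in elementary time (Theorems 1 and 4).
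- Full implementability in Nash, strong or subgame-perfect equilibrium is decidable for preferences over finitely many LTL-defined alternatives, and finite games suffice (Corollary 1).

**Related work and results.** SL is decidable when the actions are bounded in advance or the game is turn-based [14]. Logic-based mechanism synthesis has been developed under these two restrictions [17]; we impose neither. The flat conjunctive-goal fragment of SL is also decidable [1]. It forbids strategy quantifiers under temporal operators, and we do not claim to subsume it. Implementation theory [16, 20] gives conditions for implementability in terms of preferences. We know of no earlier procedure deciding subgame-perfect implementability with LTL preferences over arbitrary concurrent games. The effect of the strategy model on the invariance of equilibria, for a bisimulation that preserves action names, is studied in [11].

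Several ingredients of our proof are known. The automata in Step 1 follow Gurevich and Harrington [10] and Walukiewicz [25], and extracting a model from the states of an automaton is standard in coalgebraic automata theory [13]. Bisimulation-invariant monadic second-order logic over coalgebras is studied in [6]; our argument needs no translation into a fixpoint logic. Selecting an outcome by a sum of bets is the modulo game of implementation theory, also used in [21, 5]. Excluding circular Skolem dependencies in a finite domain is an idea from [19, 3].

The new steps are the reduction of observations for the path-based semantics (Proposition 2), and a finite game form that simultaneously preserves the joint powers of action profiles and all one-goal quantifier patterns (Proposition 3).

**Structure of the paper.** Section 2 fixes the setting. Section 3 introduces NGA and Section 4 uses it to express equilibria. Section 5 treats bisimulations. Section 6 proves the main theorem, and Section 7 derives decidability. Two routine proofs are in the appendix.

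## 2 Preliminaries and background

### 2.1 Concurrent game models, observations, strategies

Let $\mathsf{Agt}=\{1,\dots,n\}$, with $n\ge1$, be the set of agents, and let $\mathsf{AP}$ be a finite set of propositions. Subsets of $\mathsf{Agt}$ are **coalitions**.

**Definition 1.** A **model** is a tuple $\mathcal M=(S,\mathsf{Act},\mathsf{out},V)$. Here $S$ and $\mathsf{Act}$ are non-empty sets of states and actions, $\mathsf{out}:S\times\mathsf{Act}^{n}\to S$, and $V:S\to\mathcal P(\mathsf{AP})$. The model is **finite** if both $S$ and $\mathsf{Act}$ are finite.

As in SL, all agents have the same actions. Section 5 explains why this also covers the models of [5]. For action profiles $\zeta,\eta\in\mathsf{Act}^n$, write $\eta\sim_C\zeta$ if they agree on $C$, and put
$$\mathsf{Out}[s,\zeta|_C]=\{\mathsf{out}(s,\eta)\mid\eta\sim_C\zeta\}.$$

To treat both semantics together, we attach to each state $s$ a partition $P_s$ of $\mathsf{Act}^n$. Its blocks are the **observations** at $s$.

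- In the **play-based** semantics the blocks are singletons.
- In the **path-based** semantics two profiles lie in the same block iff they have the same outcome at $s$.

In both cases an observation determines the next state. For a profile $\zeta$ and an observation $o$, define
$$\mathsf{Fol}(\zeta,o)=\{C\subseteq\mathsf{Agt}\mid \eta\sim_C\zeta\text{ for some }\eta\in o\}.$$
These are the coalitions that may have followed $\zeta$ when $o$ is observed.

A **game tree** over $\mathsf{Act}$ is a rooted tree in which each node $h$ has a valuation, a partition $P_h$ of $\mathsf{Act}^n$, and exactly one child $ho$ for each $o\in P_h$. Unravelling $\mathcal M$ from $s$ along observations gives a game tree $T(\mathcal M,s)$. Its nodes are the **histories**. We write $\epsilon$ for the root, $|h|$ for the length of $h$, and $\mathsf{last}(h)$ for the state reached by $h$.

A **strategy** maps nodes to actions, and a **strategy profile** $\sigma$ maps nodes to action profiles. A **branch** $\pi=\pi_0\pi_1\dots$ is an infinite path from the root. A branch through $h$ is **$(\sigma,C)$-consistent from $h$** if $C\in\mathsf{Fol}(\sigma(g),o)$ for each of its steps from $g$ to $go$ with $|g|\ge|h|$. These are exactly the branches that can result when $C$ follows $\sigma$ from $h$ on.

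From now on one of the two semantics is fixed, unless we distinguish them explicitly.

### 2.2 Monadic second-order logic with strategies

The logic **MSL** is interpreted on game trees. It has variables $X,Y,\dots$ for sets of nodes and $x,y,\dots$ for strategies:
$$\Phi::=X\subseteq Y\mid X\subseteq p\mid \mathsf{Step}_{x_1,\dots,x_n}(X,Y)\mid\neg\Phi\mid\Phi\vee\Phi\mid\exists X\,\Phi\mid\exists x\,\Phi .$$
The formula $X\subseteq p$ says that $p$ holds at all nodes of $X$. The formula $\mathsf{Step}_{x_1,\dots,x_n}(X,Y)$ says that $ho\in Y$ whenever $h\in X$ and $(x_1(h),\dots,x_n(h))\in o$. The $x_i$ need not be distinct. For a sentence $\Phi$, we write $\mathcal M,s\models\Phi$ if $\Phi$ holds on $T(\mathcal M,s)$. The **depth** of $\Phi$ is its maximal number of nested negations.

Singletons, the child and ancestor relations, and branches are definable as usual. The play generated from $h$ by strategies $\bar x$ is the least set $B\ni h$ with $\mathsf{Step}_{\bar x}(B,B)$. Thus the truth clauses of SL [18], including rebinding and sharing of strategies, translate directly into MSL.

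### 2.3 Prefixes and parity games

A **prefix** $\wp\flat$ consists of a map $\flat$ binding each agent to a variable, and a sequence $\wp$ containing one quantifier for each variable in the range of $\flat$. Up to renaming there are finitely many prefixes. A state $s$ **forces $U\subseteq S$ under $\wp\flat$** if
$$\wp\ \ \mathsf{out}\big(s,(\flat(1),\dots,\flat(n))\big)\in U,$$
where the variables range over $\mathsf{Act}$. Exchanging $\exists$ and $\forall$ gives the **dual** prefix. A state fails to force $U$ under a prefix iff it forces $S\setminus U$ under the dual.

We use two standard facts.

**(Pos)** In a parity game with finitely many priorities, on an arena of any size, every position is won by one of the players. Each player has a positional strategy that wins from all of that player's winning positions [4, 26].

**(Det)** A nondeterministic parity word automaton with $k\ge2$ states can be effectively converted into an equivalent deterministic one with at most $2^{k^c}$ states, for an absolute constant $c$ [22]. In particular, every LTL formula has an equivalent deterministic parity automaton.

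## 3 The logic of nested goal assignments

The logic **NGA** has state formulae $\varphi$, profile formulae $\chi$ and path formulae $\theta$:
$$\begin{aligned}
\varphi&::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\wp\flat\,\xi\mid\langle\![\chi]\!\rangle\\
\chi&::=\varphi\mid\chi\wedge\chi\mid\chi\vee\chi\mid C\triangleright\theta\\
\theta&::=\chi\mid\theta\wedge\theta\mid\theta\vee\theta\mid\mathsf X\theta\mid\theta\,\mathsf U\,\theta\mid\mathsf G\theta\mid\mathsf I\theta .
\end{aligned}$$
Here $\xi$ is any LTL formula whose atoms are state formulae. In negation normal form, such a $\xi$ is also a path formula.

The formula $\wp\flat\,\xi$ has its SL meaning: the quantifiers range over strategies, and the branch generated by the agents' strategies must satisfy $\xi$. Boolean connectives and $\mathsf X,\mathsf U,\mathsf G$ are interpreted as usual. The remaining clauses are:

- $\mathcal M,s\models\langle\![\chi]\!\rangle$ iff $\sigma,\epsilon\models\chi$ for some strategy profile $\sigma$ on $T(\mathcal M,s)$;
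- $\sigma,h\models\varphi$ iff $\mathcal M,\mathsf{last}(h)\models\varphi$;
- $\sigma,h\models C\triangleright\theta$ iff $\sigma,\pi,|h|\models\theta$ for every branch $\pi$ through $h$ that is $(\sigma,C)$-consistent from $h$;
- $\sigma,\pi,j\models\chi$ iff $\sigma,\pi_j\models\chi$;
- $\sigma,\pi,j\models\mathsf I\theta$ iff $\sigma,\pi,0\models\theta$.

The operator $\mathsf I$, read "initially", lets a goal refer to the whole play since $\sigma$ was chosen.

NGA contains the sentences of SL[1G], and hence ATL\*. The formula $\langle\![\gamma]\!\rangle$ of TLCGA, or of its extension TLCGA$^+$ with conjunctive goals, is $\langle\![\bigwedge_C C\triangleright\gamma(C)]\!\rangle$. The main addition is that a goal may mention further guarantees of the *same* strategy profile.

**Lemma 1.** *Every NGA state formula can be effectively translated into an equivalent MSL sentence. For fixed $\mathsf{Agt}$, the translation takes polynomial time and its results have bounded depth.*

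The proof is in the appendix.

## 4 Some applications of NGA

### 4.1 Protocols that recover from deviations

In the password exchange example of [5], Alice and Bob seek a profile satisfying
$$\{A,B\}\triangleright\mathsf F(H_A\wedge H_B)\ \wedge\ \{A\}\triangleright\mathsf G(H_B\to H_A)\ \wedge\ \{B\}\triangleright\mathsf G(H_A\to H_B),$$
where $H_i$ says that $i$ has access to the other's data. In NGA we can add the conjunct
$$\{A\}\triangleright\mathsf G\big(\{A,B\}\triangleright\mathsf F(H_A\wedge H_B)\big).$$
It says that, however Bob has misbehaved, the same protocol completes the exchange once he returns to it.

### 4.2 Equilibria and implementation

Let $\xi_1,\dots,\xi_m$ be LTL formulae over $\mathsf{AP}$, exactly one of which holds on each sequence of valuations. A branch satisfying $\xi_a$ **yields the alternative** $a$. A **preference profile** gives each agent $i$ a preorder on $\{1,\dots,m\}$, with strict part $\prec_i$.

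Let $\mathcal D$ be a family of non-empty coalitions. Suppose that following $\sigma$ after the history $h$ yields $a$. Then $\sigma$ is **$\mathcal D$-stable at $h$** if no $D\in\mathcal D$ can deviate from $h$ on and obtain an alternative $b$ with $a\prec_i b$ for all $i\in D$. Put $L(D,a)=\{b\mid a\not\prec_i b\text{ for some }i\in D\}$. Stability at $h$ is expressed by
$$\mathsf{Stab}=\bigvee_a\Big(\mathsf{Agt}\triangleright\mathsf I\xi_a\ \wedge\bigwedge_{D\in\mathcal D}(\mathsf{Agt}\setminus D)\triangleright\mathsf I\bigvee_{b\in L(D,a)}\xi_b\Big).$$

A **$\mathcal D$-equilibrium** is a profile that is stable at the root. It is **subgame perfect** if it is stable at every history. Taking the singletons as $\mathcal D$ gives Nash equilibrium and ordinary subgame-perfect equilibrium. Taking all non-empty coalitions gives their strong versions. In the path-based semantics, subgame perfection means stability after every observable history.

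The existence of an equilibrium, or of a subgame-perfect one, that yields $a$ is expressed respectively by
$$\langle\![\mathsf{Agt}\triangleright\xi_a\ \wedge\ \mathsf{Stab}]\!\rangle
\qquad\text{and}\qquad
\langle\![\mathsf{Agt}\triangleright\xi_a\ \wedge\ \emptyset\triangleright\mathsf G\,\mathsf{Stab}]\!\rangle. \tag{1}$$

A **choice rule** assigns a set of alternatives to each of finitely many preference profiles. A pointed model **fully implements** the rule if, for each of these profiles, the alternatives yielded by equilibria are exactly the assigned ones. Full implementation is therefore expressed by a conjunction of formulae (1) and their negations.

## 5 Bisimulations and bisimulation invariance

**Definition 2.** A relation $\beta\subseteq S\times S'$ is a **strategic bisimulation** between $\mathcal M$ and $\mathcal M'$ if the following hold whenever $s\,\beta\,s'$.

**Atoms.** $V(s)=V'(s')$.

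**Forth.** For every action profile $\zeta$ of $\mathcal M$ there is an action profile $\zeta'$ of $\mathcal M'$ with this property: for every $o'\in P_{s'}$ there is $o\in P_s$ such that $o$ and $o'$ lead to $\beta$-related states and $\mathsf{Fol}(\zeta',o')\subseteq\mathsf{Fol}(\zeta,o)$.

**Back.** The same, with the models exchanged.

**Prefix.** Under every prefix, if $s$ forces $U$ then $s'$ forces $\beta[U]$, and if $s'$ forces $U'$ then $s$ forces $\beta^{-1}[U']$.

A sentence is **invariant** if it has the same truth value at any two states related by a strategic bisimulation.

Each clause is preserved under composition of relations. In the play-based semantics, the first three clauses are the TLCGA-bisimulation of [5, 9]. Adding Prefix makes invariance a weaker requirement. Hence our results apply in particular to all properties invariant under TLCGA-bisimulation.

**Lemma 2.** *Let $\mathcal M$ and $\mathcal M'$ have the same states. Suppose that for all $s$ and $\zeta$ there is $\zeta'$ with $\mathsf{Out}'[s,\zeta'|_C]\subseteq\mathsf{Out}[s,\zeta|_C]$ for all $C$. Then the identity satisfies Forth in both semantics.*

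*Proof.* In the play-based case, let $o'=\{\eta'\}$, and let $D$ be the set of agents on which $\eta'$ and $\zeta'$ agree. Some $\eta\sim_D\zeta$ has the same outcome as $\eta'$. Then $\mathsf{Fol}(\zeta',o')=\mathcal P(D)\subseteq\mathsf{Fol}(\zeta,\{\eta\})$.

In the path-based case, let $o'$ lead to $t$. Taking $C=\emptyset$ shows that some $o\in P_s$ leads to $t$ in $\mathcal M$. We have $\mathsf{Fol}(\zeta,o)=\{C\mid t\in\mathsf{Out}[s,\zeta|_C]\}$, and likewise in $\mathcal M'$. The inclusion follows. ∎

**Theorem 1 (Invariance).** *Every NGA state formula is invariant.*

*Proof.* We use induction on state formulae. The atomic and Boolean cases are immediate. Let $s\,\beta\,s'$. By symmetry it suffices to transfer truth from $s$ to $s'$.

**Case $\langle\![\chi]\!\rangle$.** Let $\sigma$ witness $\chi$ at $s$. We define a profile $\sigma'$ on $T(\mathcal M',s')$ together with a map $b$ from this tree to $T(\mathcal M,s)$, maintaining $\mathsf{last}(b(h'))\,\beta\,\mathsf{last}(h')$.

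Put $b(\epsilon)=\epsilon$. Given $h=b(h')$, let $\sigma'(h')$ be the profile that Forth provides for $\sigma(h)$. For each observation $o'$ at $h'$, choose $o$ as in Forth and put $b(h'o')=ho$.

The map $b$ preserves lengths and sends branches to branches. By the inclusion in Forth, if $\pi'$ is $(\sigma',C)$-consistent from $h'$, then $b(\pi')$ is $(\sigma,C)$-consistent from $b(h')$. A simultaneous induction on the profile and path subformulae of $\chi$ now gives
$$\sigma,b(h')\models\chi_0\ \Rightarrow\ \sigma',h'\models\chi_0,
\qquad
\sigma,b(\pi'),j\models\theta\ \Rightarrow\ \sigma',\pi',j\models\theta .$$
State subformulae are covered by the outer induction. The step for $C\triangleright\theta$ uses preservation of consistency, and all other operators are monotone. So $\sigma'$ witnesses $\chi$.

**Case $\wp\flat\,\xi$.** We recall the reduction to a parity game that underlies the treatment of SL[1G] in [18]. Let $\ell(t)$ be the set of atoms of $\xi$ true at $t$. By induction, $\ell$ agrees on $\beta$-related states. Take a deterministic parity automaton for $\xi$, with transition function $\delta$ and initial state $d_0$.

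At a position $(t,d)$, Eve chooses a set $U$ that $t$ forces under $\wp\flat$. Adam chooses $u\in U$, and play continues at $(u,\delta(d,\ell(t)))$. Priorities are those of the automaton. We claim that $\wp\flat\,\xi$ holds at $s$ iff Eve wins from $(s,d_0)$.

Suppose Eve wins, and fix a positional winning strategy by (Pos). Each history $h$ determines a position, hence a forced set, hence Skolem functions on actions. Define the value of each existentially quantified strategy at $h$ by applying its Skolem function to the values at $h$ of the preceding universal strategies. The resulting branch follows Eve's strategy, so it satisfies $\xi$.

Suppose instead that Adam wins positionally. Let $W(t,d)$ be the set of all his answers at $(t,d)$. It meets every forced set, so its complement is not forced. Thus $t$ forces $W(t,d)$ under the dual prefix. The same construction shows that the dual prefix ensures $\neg\xi$, so $\wp\flat\,\xi$ is false. This proves the claim.

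Finally, Eve can transfer a win from $\mathcal M$ to $\mathcal M'$ by keeping a $\beta$-related play in $\mathcal M$. Where her strategy chooses $U$, she chooses $\beta[U]$, which Prefix permits. She matches Adam's answer with a related element of $U$. The automaton states in the two plays coincide, so she wins. ∎

The models of [5] allow the available actions to depend on the agent and the state. Duplicating actions turns such a model into one of ours, with the same outcome sets. The proof of Lemma 2 and the first case above, which does not use Prefix, show that this preserves all NGA formulae without $\wp\flat$. So our convention loses nothing for TLCGA or for implementation.

## 6 Finite models up to bisimulation

**Theorem 2.** *From an MSL sentence $\Phi$ one can compute a number $N(\Phi)$ with the following property, in each of the two semantics. If $\Phi$ is satisfiable, then some pointed model of $\Phi$ is strategically bisimilar to a pointed model with at most $N(\Phi)$ states and at most $N(\Phi)$ actions. For fixed $\mathsf{Agt}$ and bounded depth, $N(\Phi)$ is elementary in the length of $\Phi$.*

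Step 1 below preserves the truth of $\Phi$. Steps 2 and 3 preserve the model up to bisimulation.

### 6.1 Step 1: finitely many kinds of states

Fix $\mathsf{Act}$, which may be infinite. We regard the valuation of a node, together with the values at that node of the free variables under consideration, as its **label**.

An **automaton** has a finite set $Q$ of states with priorities, a set $I\subseteq Q$ of initial states, and an arbitrary set $\Delta$ of transitions $(q,\lambda,P,r)$. Here $q\in Q$, $\lambda$ is a label, $P$ is a partition of $\mathsf{Act}^n$, and $r:P\to Q$.

A **run** on a labelled game tree is a map $\rho$ from nodes to $Q$ such that $\rho(\epsilon)\in I$ and
$$\big(\rho(h),\ \lambda(h),\ P_h,\ o\mapsto\rho(ho)\big)\in\Delta\quad\text{for every node }h.$$
It is accepting if every branch satisfies the parity condition.

**Lemma 3.** *From an MSL formula $\Phi$ one can compute a number $k(\Phi)$ such that, for every $\mathsf{Act}$, some automaton with at most $k(\Phi)$ states accepts exactly the labelled game trees satisfying $\Phi$. For bounded depth, $k(\Phi)$ is elementary in $|\Phi|$. For finite $\mathsf{Act}$, the automaton can be constructed in time elementary in $|\Phi|$, $k(\Phi)$, $|\mathsf{Act}|$ and $n$.*

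The proof is in the appendix. For infinite $\mathsf{Act}$ the transitions need not be computable. We only use that the number of states is computable and independent of $\mathsf{Act}$.

A **scheme** consists of a finite set $Q$, an element $q_0\in Q$ and, for each $q\in Q$, a valuation $\lambda_q$, a partition $P_q$ of $\mathsf{Act}^n$ and a map $r_q:P_q\to Q$. In the play-based semantics we require all blocks to be singletons.

The **model of the scheme** has as states the initial state $(q_0,\emptyset)$ and all pairs $(r_q(o),o)$ with $o\in P_q$. We call the first component of a state its **kind**. A state of kind $q$ has valuation $\lambda_q$. At such a state, every profile in the block $o\in P_q$ leads to $(r_q(o),o)$. In both semantics, the partition at a state of kind $q$ is therefore exactly $P_q$.

**Proposition 1.** *Every satisfiable MSL sentence $\Phi$ holds at the initial state of the model of a scheme with $|Q|\le k(\Phi)$.*

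*Proof.* Let $\mathcal M,s\models\Phi$. Take the automaton of Lemma 3 for the actions of $\mathcal M$, and an accepting run $\rho$ on $T(\mathcal M,s)$.

Consider the following parity game on the states occurring in $\rho$. At $q$, Eve chooses a transition $(q,\lambda,P,r)$ used somewhere in $\rho$. Adam chooses $o\in P$, and play continues at $r(o)$. Eve wins from $q_0=\rho(\epsilon)$ by following $\rho$, so by (Pos) she has a positional winning strategy.

The states reachable under this strategy, with the transitions it chooses, form a scheme. In the play-based case its blocks are singletons, because its transitions come from $\rho$. On the tree of its model, the kinds form a run. Every branch of this run is a play following Eve's strategy, so the run is accepting. ∎

### 6.2 Step 2: finitely many states

In the path-based semantics we cannot simply identify states of the same kind. Different successors of one kind may tell the agents different things about who has deviated. We keep just enough of this information.

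**Proposition 2.** *The model of a scheme with $|Q|\le k$ is strategically bisimilar, at its initial state, to a pointed model with the same actions and finitely many states. In the play-based semantics $k$ states suffice. In the path-based semantics $k\cdot2^{2^nw}$ states suffice, where $w=2^{k\cdot2^{2^n}}$.*

*Proof.* Call the model of the scheme $\mathcal M_0$.

**Play-based semantics.** Take $Q$ as the set of states, with valuations $\lambda_q$ and $\mathsf{out}(q,\zeta)=r_q(\{\zeta\})$. Relate each state of $\mathcal M_0$ to its kind. All clauses hold when each action profile is matched with itself.

**Path-based semantics.** Fix $q\in Q$. Define the **footprint** of a profile $\zeta$ at $q$ as
$$\{(r_q(o),\mathsf{Fol}(\zeta,o))\mid o\in P_q\}.$$
This is a subset of $Q\times\mathcal P(\mathcal P(\mathsf{Agt}))$, so there are at most $w$ footprints. Choose profiles $\zeta^1_q,\dots,\zeta^w_q$, with repetitions allowed, that realise all footprints occurring at $q$. The **type** of $o\in P_q$ is
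$$\tau_q(o)=\big(r_q(o),\mathsf{Fol}(\zeta^1_q,o),\dots,\mathsf{Fol}(\zeta^w_q,o)\big).$$

The model $\mathcal M_1$ has state set $Q\times\mathcal P(\mathcal P(\mathsf{Agt}))^w$. Again we call the first component of a state its kind. A state of kind $q$ has valuation $\lambda_q$, and there a profile in $o\in P_q$ leads to $\tau_q(o)$. Let $\beta$ relate the states of $\mathcal M_0$ and $\mathcal M_1$ that have the same kind.

Consider two related states of kind $q$. Atoms is clear. Every profile leads to related states in the two models, which gives Prefix. An observation $\bar o$ of $\mathcal M_1$ is the union of all blocks of $P_q$ of one type. Hence, for every $\zeta$,
$$\mathsf{Fol}(\zeta,\bar o)=\bigcup_{o\in P_q,\ o\subseteq\bar o}\mathsf{Fol}(\zeta,o).\tag{2}$$

For Back, answer a profile $\zeta$ of $\mathcal M_1$ with $\zeta$ itself. Given $o\in P_q$, take the observation $\bar o\supseteq o$. Both lead to states of kind $r_q(o)$, and $\mathsf{Fol}(\zeta,o)\subseteq\mathsf{Fol}(\zeta,\bar o)$ by (2).

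For Forth, answer a profile $\zeta$ of $\mathcal M_0$ with a representative $\zeta^j_q$ having the same footprint. Given $\bar o$, choose a block $o\subseteq\bar o$. All blocks in $\bar o$ have the same type, so (2) gives $\mathsf{Fol}(\zeta_q^j,\bar o)=\mathsf{Fol}(\zeta_q^j,o)$. By equality of footprints there is $o^*\in P_q$ with
$$r_q(o^*)=r_q(o)\quad\text{and}\quad\mathsf{Fol}(\zeta,o^*)=\mathsf{Fol}(\zeta^j_q,o).$$
This $o^*$ is the required match for $\bar o$. ∎

In the play-based case the game tree has not changed. Thus *every* satisfiable SL sentence has, in that semantics, a model with computably many states. This fails in the path-based semantics, where the construction of [23] forces infinitely many successors of the initial state.

### 6.3 Step 3: finitely many actions

**Proposition 3.** *Let $\mathcal M$ have $k$ states. There is a finite model $\mathcal M'$ with the same states and valuation such that the identity is a strategic bisimulation in both semantics. Its number of actions is bounded by an elementary function of $k$ and $n$.*

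A new action will name a rule for choosing an old action, possibly in response to the actions of others. This raises two difficulties. Rules may depend on each other circularly. Also, a coalition that can respond to outsiders may gain powers it did not have. We attach counters to the actions, which exclude circularity and also allow any agent to switch off the rules that respond to it.

*Proof.* Identify $S$ with $\mathbb Z_k$.

**Rules.** We define a finite set $R$ of rules, each with a set $B_r\subseteq\mathsf{Agt}$ of arguments.

- For each $F:\mathcal P(\mathsf{Agt})\to\mathcal P(S)$ and each agent $i$, there is a rule $(F,i)$ with no arguments.
- For each prefix $\wp\flat$, each $U\subseteq S$ and each existential variable $x$ of $\wp$, there is a rule $(\wp\flat,U,x)$. Its arguments consist of one fixed agent bound to $y$, for each universal variable $y$ preceding $x$.

At each state $s$ we interpret every rule $r$ by a function $f_r:\mathsf{Act}^{B_r}\to\mathsf{Act}$.

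- If some profile $\zeta$ has $\mathsf{Out}[s,\zeta|_C]=F(C)$ for all $C$, choose one such profile $\zeta^F$ and let $f_{(F,i)}$ be the constant $\zeta^F_i$.
- If $s$ forces $U$ under $\wp\flat$, let the functions $f_{(\wp\flat,U,x)}$ be a family of Skolem functions witnessing this.

All other rules are interpreted arbitrarily.

**Actions.** Let $E$ be the set of maps $R\to\mathsf{Agt}$. A new action is a tuple $(r,c,t,d)$ consisting of

- a rule $r\in R$, or a blank symbol $*$;
- a counter $c:E\to\mathbb Z_{n+1}$;
- a bet $t\in\mathbb Z_k$;
- a tag $d\in\{1,\dots,n\}$.

This set does not depend on the state, and its size is elementary in $k$ and $n$. From now on we fix $s$ and omit it from the notation.

Let $u$ be a new profile, with $u_i=(r_i,c_i,t_i,d_i)$. Agent $i$ is **active in $u$** if $r_i\ne*$ and
$$c_i(e)=c_{e(r_i)}(e)+1\qquad\text{for every }e\in E\text{ with }e(r_i)\in B_{r_i}.\tag{3}$$
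An agent whose rule has no arguments is always active. Draw an edge $i\to j$ when $i$ is active and $j\in B_{r_i}$.

**Claim 1.** *This graph has no cycles.*

Suppose $i_1\to\dots\to i_l\to i_{l+1}=i_1$ is a shortest cycle, so $1\le l\le n$. Its agents have distinct rules. Indeed, if $r_{i_a}=r_{i_b}$ with $a<b\le l$, then $i_a\to i_{b+1}$ is an edge, which shortens the cycle. We can therefore choose $e\in E$ with $e(r_{i_a})=i_{a+1}$ for all $a\le l$. By (3), $c_{i_a}(e)=c_{i_{a+1}}(e)+1$ for all $a\le l$. Summing gives $l=0$ in $\mathbb Z_{n+1}$, a contradiction.

**Outcomes.** An old profile $\zeta$ **realises** $u$ if

1. $\zeta_i=f_{r_i}(\zeta|_{B_{r_i}})$ for each active $i$, and
2. $\zeta_i=\zeta_j$ whenever $u_i=u_j$.

Every $u$ has a realisation. Give all inactive agents the same old action, and compute the other actions from condition 1, using Claim 1. Two agents with the same new action are either both inactive, or both active with the same rule. So condition 2 holds as well.

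Define $\mathsf{out}'(u)=t_1+\dots+t_n$ if this element of $\mathbb Z_k$ is the outcome of some realisation of $u$. Otherwise, let $\mathsf{out}'(u)$ be the outcome of an arbitrarily chosen realisation. In either case, $\mathsf{out}'(u)$ is the outcome of a realisation of $u$.

**Claim 2.** *For each old $\zeta$ there is a new $u$ with $\mathsf{Out}'[u|_C]\subseteq\mathsf{Out}[\zeta|_C]$ for all $C$.*

Put $F(C)=\mathsf{Out}[\zeta|_C]$, and let $u_i$ be any action with rule $(F,i)$. If $v\sim_Cu$, then the members of $C$ are active in $v$. So every realisation of $v$ agrees with $\zeta^F$ on $C$. Hence $\mathsf{out}'(v)\in\mathsf{Out}[\zeta^F|_C]=F(C)$.

**Claim 3.** *For each new $u$ there is an old $\zeta$ with $\mathsf{Out}[\zeta|_C]\subseteq\mathsf{Out}'[u|_C]$ for all $C$.*

Choose a realisation $\zeta$ of $u$ with outcome $\mathsf{out}'(u)$. This settles $C=\mathsf{Agt}$. Now let $C\ne\mathsf{Agt}$ and $\eta\sim_C\zeta$. We construct $v\sim_Cu$ with $\mathsf{out}'(v)=\mathsf{out}(\eta)$. Let $e_j\in E$ denote the constant map with value $j$. The agents outside $C$ act as follows.

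- They all choose $*$.
- Each $j\notin C$ chooses a counter with $c_j(e_j)+1\neq c_i(e_j)$ for every $i\in C$. This excludes fewer than $n+1$ values.
- They choose distinct tags not used in $C$. At least $n-|C|$ such tags exist.
- They choose bets that make the total equal to $\mathsf{out}(\eta)$.

Suppose $i$ is active in $v$. Then $i\in C$. Moreover $B_{r_i}\subseteq C$, because for $j\in B_{r_i}\setminus C$ condition (3) fails at $e_j$. So (3) involves only actions of $C$, and $i$ is also active in $u$. Since $\eta$ agrees with $\zeta$ on $C$, it satisfies condition 1 for $v$.

By the choice of tags, two distinct agents with equal actions in $v$ both belong to $C$. So $\eta$ also satisfies condition 2. Thus $\eta$ realises $v$, and the bets give $\mathsf{out}'(v)=\mathsf{out}(\eta)$.

**Claim 4.** *Under each prefix, $s$ forces the same sets in $\mathcal M$ and $\mathcal M'$.*

Suppose $s$ forces $U$ under $\wp\flat$ in $\mathcal M$. In $\mathcal M'$, give each existential variable $x$ an action with rule $r=(\wp\flat,U,x)$ and with a counter satisfying $c(e)=c_{e(r)}(e)+1$ whenever $e(r)\in B_r$. This depends only on the universal variables preceding $x$.

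In any resulting profile, all agents bound to existential variables are active. Consider a realisation of that profile. By condition 2, it assigns a single old action to each variable. By condition 1, the existential variables take the values of their Skolem functions. So its outcome lies in $U$. Hence $s$ forces $U$ in $\mathcal M'$. The converse follows by applying this to $S\setminus U$ and the dual prefix.

By Lemma 2, Claims 2 and 3 give Forth and Back. Claim 4 gives Prefix. ∎

### 6.4 Final step

*Proof of Theorem 2.* Proposition 1 gives a model of $\Phi$. Apply Propositions 2 and 3 to it, and compose the two bisimulations. The resulting bounds on states and actions are elementary functions of $k(\Phi)$ and $n$. Lemma 3 gives the remaining assertions. ∎

Each step preserves countability, so the theorem also holds if only countable models are admitted, as in [19, 23].

## 7 Finite model property and decidability

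**Theorem 3.** *In each semantics, every satisfiable invariant MSL sentence $\Phi$ has a model with at most $N(\Phi)$ states and actions. There is an algorithm that halts on all MSL sentences and, on invariant ones, decides satisfiability and returns a finite model when there is a model. In particular, this holds for invariant SL sentences.*

*Proof.* By invariance, the finite model in Theorem 2 satisfies $\Phi$.

The algorithm lists all pointed models with at most $N(\Phi)$ states and actions, over the propositions of $\Phi$. For each one it builds the automaton of Lemma 3. The subtree of $T(\mathcal M,s)$ at $h$ depends only on $\mathsf{last}(h)$. So acceptance is decided by a finite parity game on pairs of a model state and an automaton state. The algorithm returns an accepted model if it finds one, and otherwise answers "unsatisfiable". ∎

**Theorem 4.** *In each semantics, NGA has the finite model property and a decidable satisfiability problem. For each fixed set of agents, the problem is decidable in elementary time.*

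*Proof.* By Lemma 1 and Theorem 1, NGA formulae translate effectively into invariant MSL sentences. For fixed $\mathsf{Agt}$ these have bounded depth. Then $k(\Phi)$ and $N(\Phi)$ are elementary, and so is every stage of the algorithm of Theorem 3. ∎

**Corollary 1.** *Let a choice rule over finitely many LTL-defined alternatives be given, together with a family $\mathcal D$ of non-empty coalitions and an NGA state formula $\varphi$. In each semantics, it is decidable whether some model of $\varphi$ fully implements the rule in pure $\mathcal D$-equilibrium, and likewise in pure subgame-perfect $\mathcal D$-equilibrium. If one does, a finite one can be constructed.*

*Proof.* Conjoin $\varphi$ with the formula for full implementation from Section 4.2, and apply Lemma 1 and Theorems 1 and 3. ∎

Here $\varphi$ can state constraints on the design, such as which transitions are possible and which powers each coalition must retain.

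NGA forbids negating a guarantee $C\triangleright\theta$ inside the operator that chooses the profile. This restriction cannot be dropped. The following observation adapts the undecidability argument for group STIT [12].

**Proposition 4.** *If profile formulae are closed under negation, satisfiability is undecidable in both semantics, already for three agents and nexttime goals.*

*Proof.* The product logic $\mathbf{S5}^3$ is interpreted on sets $W_1\times W_2\times W_3$, with $\Box_i$ quantifying over coordinate $i$. Its satisfiability problem is undecidable [15, 8]. By duplicating elements we may assume $W_1=W_2=W_3$.

Given a formula $\alpha$, introduce a proposition $p_\delta$ for each subformula $\delta$. Let $\kappa$ say that these propositions respect the Boolean connectives. Take the conjunction of $\langle\![\mathsf{Agt}\triangleright\mathsf Xp_\alpha\wedge\emptyset\triangleright\mathsf X\kappa]\!\rangle$ with, for each subformula $\Box_i\delta$ and $C=\mathsf{Agt}\setminus\{i\}$, the formulae
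$$\neg\langle\![\mathsf{Agt}\triangleright\mathsf X\neg p_{\Box_i\delta}\wedge C\triangleright\mathsf Xp_\delta]\!\rangle
\quad\text{and}\quad
\neg\langle\![\mathsf{Agt}\triangleright\mathsf Xp_{\Box_i\delta}\wedge\neg(C\triangleright\mathsf Xp_\delta)]\!\rangle .$$
This conjunction holds at $s$ iff the labelling $\zeta\mapsto V(\mathsf{out}(s,\zeta))$ of $\mathsf{Act}^3$ obeys the truth clauses of $\mathbf{S5}^3$ and makes $p_\alpha$ true somewhere. Every labelling of a cube arises from some model in this way. So the conjunction is satisfiable iff $\alpha$ is. ∎

## 8 Concluding remarks

Theorem 3 reduces the decidability of a proposed strategic logic to two checks: that its semantics can be written effectively in MSL, and that it respects strategic bisimulation. Any two logics that pass these checks remain decidable when combined by Boolean connectives. For example, the usual translation of fixpoints into monadic second-order logic brings in the $\mu$-calculus of goal assignments, whose decidability is obtained in [5] from the coalgebraic results of [7].

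The method has limits. The algorithm does not test invariance. Its bounds are large, and it does not recover the 2ExpTime bound for SL[1G]. We have not determined the exact complexity of NGA or of the implementation problem, nor given an axiomatization of NGA. Mixed strategies and private observations are outside the scope of our results.

## A Appendix

### A.1 Proof of Lemma 1

We introduce a set variable for each subformula. A family of such sets is *correct* if each set satisfies the truth clause of its subformula, written in terms of the sets for the immediate subformulae. There are three levels of clauses.

1. **Path formulae.** Their sets are subsets of a branch $B$. Each clause is an instance of one of finitely many first-order patterns over the order of $B$. Profile subformulae are referred to through their sets.

2. **Profile formulae.** Their sets are defined relative to a node $h$ and strategy variables $\bar x$, on the subtree at $h$. The clause for $C\triangleright\theta$ at a node $g$ says: for every branch $B$ of this subtree through $g$ that is $(\bar x,C)$-consistent from $g$, there are correct sets for the path subformulae of $\theta$, and $g$ belongs to the set for $\theta$. Consistency is expressed using $\mathsf{Step}$, with existentially quantified strategies for the agents outside $C$. State subformulae are referred to through their sets.

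3. **State formulae.** The clause for $\langle\![\chi]\!\rangle$ at $h$ says: there are strategies $\bar x$ and correct sets for the profile subformulae of $\chi$ such that $h$ belongs to the set for $\chi$. The clause for $\wp\flat\,\xi$ consists of $\wp$ followed by a level 1 description of $\xi$ on the branch generated from $h$.

Boolean clauses are the evident ones. The translation of $\varphi$ says that there are correct sets for its state subformulae and that the root belongs to the set for $\varphi$.

The subtree at $h$ is isomorphic to $T(\mathcal M,\mathsf{last}(h))$. By induction, the correct sets are therefore exactly the truth sets, which proves equivalence.

Clauses are nested at most three deep. A conjunction of any length, or a block of like quantifiers, adds at most two nested negations. Each prefix has at most $n$ quantifiers. So for fixed $n$ the depth is bounded and the construction takes polynomial time. ∎

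### A.2 Proof of Lemma 3

We use induction on $\Phi$.

The formulae $X\subseteq Y$ and $X\subseteq p$ restrict only the label of each node, and need one state. For $\mathsf{Step}_{\bar x}(X,Y)$ use two states $0$ and $1$, with $0$ initial and every run accepting. State $1$ requires the current node to be in $Y$. At a node in $X$, the transition must send state $1$ to the block containing the profile prescribed by $\bar x$.

For a disjunction, take the disjoint union of the automata. For $\exists X$ or $\exists x$, delete the corresponding label component from all transitions.

For negation, let $(Q,I,\Delta)$ be an automaton with its priorities. In its acceptance game on a tree, Eve at $(h,q)$ chooses $r$ with $(q,\lambda(h),P_h,r)\in\Delta$, and loses if there is none. Adam then chooses $o\in P_h$, and play continues at $(ho,r(o))$. The tree is accepted iff Eve wins from some $(\epsilon,q)$ with $q\in I$.

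We claim that the tree is rejected iff one can assign a relation $Z(h)\subseteq Q\times Q$ to each non-root node $h$ so that:

- **(a)** whenever $(q,\lambda(h),P_h,r)\in\Delta$, there is $o\in P_h$ with $(q,r(o))\in Z(ho)$;
- **(b)** there is no branch $\pi$ and no sequence $q_0q_1\dots$ satisfying the parity condition such that $q_0\in I$ and $(q_j,q_{j+1})\in Z(\pi_{j+1})$ for all $j$.

Suppose the tree is rejected. By (Pos), Adam has a positional strategy, defined at all his positions, that wins from every $(\epsilon,q)$ with $q\in I$. Let $Z(ho)$ consist of the pairs $(q,r(o))$ such that he answers $o$ to the move $r$ at $(h,q)$. Then (a) holds. A branch and a sequence as in (b) would give a play that follows his strategy and that he loses. So (b) holds.

Conversely, given $Z$ and an accepting run, repeated use of (a) produces a branch along which the run contradicts (b). This proves the claim.

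The words over $\mathcal P(Q\times Q)$ that carry a sequence as in (b) are recognised by a nondeterministic parity automaton with state set $Q$. By (Det) and a shift of priorities, their complement is recognised by a deterministic parity automaton $\mathcal B$, with transition function $\delta$.

The automaton for the negation has the states, initial state and priorities of $\mathcal B$. It has a transition $(d,\lambda,P,r')$ iff there are relations $Z_o$, for $o\in P$, that satisfy (a) at a node with label $\lambda$ and partition $P$, and such that $r'(o)=\delta(d,Z_o)$ for all $o$. By the claim, it accepts exactly the rejected trees.

We can thus take $k=2$ for atomic formulae, and
$$k(\Phi\vee\Psi)=k(\Phi)+k(\Psi),\qquad k(\exists X\,\Phi)=k(\exists x\,\Phi)=k(\Phi),\qquad k(\neg\Phi)=2^{k(\Phi)^c}.$$
These numbers do not depend on $\mathsf{Act}$, and they are elementary for bounded depth. When $\mathsf{Act}$ is finite, all labels, partitions and transitions can be enumerated within the stated time. ∎
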